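# A SMOOTHER THAT DOMINATES THE RAW DATA IN LARGE SAMPLES UNDER ANY I.I.D. ERRORS WITH MEAN ZERO AND KNOWN VARIANCE

Claude

*Autonomous unpublished manuscript*

## Abstract

Li and Hwang (1984) modified a consistent linear smoother so that it dominates the raw data when the errors are normal and the sample is large. We remove the normality assumption. Given linear smoothers whose average variance tends to zero, we construct an explicit estimate that does not depend on the error law. Under each law for i.i.d. errors with mean 0 and variance 1, it dominates the raw data for all large sample sizes. Wherever the smoother is consistent, the two coincide with probability tending to one.

Estimates of the usual Stein form cannot do this. Three finite moments suffice for a positive-part version, but all of them fail under one law having every moment of order less than three. We also give lower bounds, valid for arbitrary estimates, that limit the uniformity in the error law and the rate of convergence in risk.

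*Keywords and Phrases:* distribution-free domination, finite variance, linear smoothers, nonparametric regression, Stein effect.

*AMS Subject Classification:* Primary 62C15, 62G08; Secondary 62C20, 62G35.

## 1. Introduction

When $y$ is an $n$-dimensional normal vector with mean $\theta$ and identity covariance, $n\ge3$, shrinking $y$ toward a fixed point can lower the expected squared error at every $\theta$ (James and Stein 1961). In regression one would rather shrink toward a smooth curve. Suppose that

$$y_i=\theta_i+\varepsilon_i=f(x_i)+\varepsilon_i,\qquad i=1,\dots,n,$$

where the errors are i.i.d. with mean 0 and variance 1. Write $f_n=(f(x_1),\dots,f(x_n))'$ and let $|\cdot|$ be the Euclidean norm. An estimate $\delta$ is *consistent* at $f$ if $n^{-1}|\delta-f_n|^2\to0$ in probability. It *dominates* $y$ if $E|\delta-\theta|^2\le E|y-\theta|^2$ for every $\theta\in R^n$, with strict inequality somewhere. A linear smoother $M_ny$ may be consistent, but its risk is unbounded in $\theta$ unless $M_n=I$.

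Li and Hwang (1984) obtained both properties by applying an estimate of Stein (1981) to the residuals $y-M_ny$. The two conclusions rest on different assumptions. Their consistency statement needs only the mean and variance of the errors, while their domination statement needs normality. For other errors with a bounded density, they remark that the maximum risk remains bounded. We ask whether the mean and variance are enough for domination too.

Much is known about the Stein effect outside the normal model. James and Stein (1961) treated errors with four moments, and Brown (1966) proved inadmissibility in general location problems under moment conditions. Shinozaki (1984) gave explicit improvements for independent symmetric errors in terms of their second and fourth moments. Spherically symmetric errors are surveyed by Brandwein and Strawderman (2012), and Evans and Stark (1996) cover laws that can be represented by stopping a Brownian motion. Fathi, Goldstein, Reinert and Saumard (2022) bound the risk of shrinkage in high dimension by Stein kernels and zero-bias couplings, under further conditions such as inverse moment bounds. Each of these works assumes more than independence and a finite variance.

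The following rough calculation shows the obstacle. Let $\theta$ be smooth apart from one spike of height $t$. For fixed $n$, a Stein estimate then gains an amount of order $t^{-2}$ over $y$. An error close to $-t$ at the same design point hides the spike, and the shrinkage that follows can add an amount of order $t$ to the loss. The gain covers this cost only if the error has probability $O(t^{-3})$. A finite variance guarantees no more than $o(t^{-2})$. Our remedy is a small extra term that raises the gain at such a $\theta$ to order $t^{-1}$.

Section 2 constructs the estimate and proves domination in large samples without normality (Theorem 1). It then shows that three is the critical number of moments for the usual Stein form (Theorem 2), and gives two lower bounds for arbitrary estimates (Theorem 3). Examples are in Section 3 and remarks in Section 4. The basic risk inequality is proved in the Appendix.

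## 2. Main results

Let $M=M_n$ be a nonrandom $n\times n$ matrix, not necessarily symmetric. Put $A=I-M$ and $\|M\|=(\operatorname{tr}M'M)^{1/2}$. Denote the $j$th columns of $A$, $M$ and $I$ by $a_j$, $m_j$ and $e_j$. Fix $\beta\in(1,2)$ and set

$$c=\beta n,\qquad b_j=1+|m_j|,\qquad \eta=n^{-1/2}(1+3\|M\|).$$

Let $P_j$ be the orthogonal projection onto the orthogonal complement of $a_j$. If $r=Ay$ is the residual vector, then $P_jr$ is the shortest residual vector obtainable by changing $y_j$ alone. For $r\in R^n$ define

$$\rho=\max(|r|,\sqrt c),\qquad \rho_j=\max(|P_jr|,\sqrt c),\qquad w_j=\frac{b_j^2}{n\eta}\Big(\frac1{\rho\rho_j}-\frac2{\rho^2}\Big)_+,$$

$$G(r)=\frac r{\rho^2},\qquad H(r)=G(r)+\sum_{j=1}^nw_jP_jr,\qquad W(r)=\frac1{\rho^2}+\sum_{j=1}^nw_j .$$

Our estimate is

$$\hat\theta=y-cH(Ay).\tag{2.1}$$

Dropping the terms $w_j$ leaves

$$\hat\theta^0=y-cG(Ay),\tag{2.2}$$

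a positive-part version, in the manner of Baranchik (1964), of Li and Hwang's estimate for asymmetric smoothers. The $j$th extra term vanishes unless a change in $y_j$ can remove more than three quarters of the residual sum of squares. It recalls two devices from the normal theory: the truncation of extreme coordinates in Stein (1981), and shrinkage toward several subspaces in George (1986).

**Proposition 1.** *Let the errors be independent, with mean 0 and variances at most 1. Suppose $\eta\le1$, and put $\bar v=n^{-1}\sum_iE[\varepsilon_i^2;\,|\varepsilon_i|\le\eta^{-1/2}]$. There is an absolute constant $C_0$ such that for every $\theta\in R^n$,*

$$E|\hat\theta-\theta|^2-E|y-\theta|^2\le-cn\,\big(2\bar v-\beta-C_0\sqrt\eta\,\big)\,EW(Ay).\tag{2.3}$$

The proof is in the Appendix. Our only condition on the smoothers will be

$$n^{-1}\operatorname{tr}M_n'M_n\to0 .\tag{2.4}$$

This follows from Li and Hwang's assumption that $n^{-1}E|M_ny-f_n|^2\to0$. Let $\mathcal P(v,K)$ be the class of laws with mean 0, variance 1 and $E[\varepsilon^2;|\varepsilon|\le K]\ge v$.

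**Theorem 1.** *Let the errors be i.i.d. with mean 0 and variance 1, and assume (2.4). Then the estimate (2.1) has the following properties.*

*(i) There is an $N$ such that $E|\hat\theta-\theta|^2<n$ for all $n\ge N$ and all $\theta\in R^n$. For any $v>\beta/2$ and $K<\infty$, one $N$ serves for all laws in $\mathcal P(v,K)$.*

*(ii) If $M_ny$ is consistent at $f$, then $P(\hat\theta=M_ny)\to1$ when $\theta=f_n$.*

*(iii) Put $\tau_n=E\min(\varepsilon_1^2,\varepsilon_1^4/n)$, so that $\tau_n\to0$. If $\eta\le1$, then for every $\theta$,*

$$n^{-1}E|\hat\theta-\theta|^2\le C_\beta\big(n^{-1}E|M_ny-\theta|^2+\tau_n\big),$$

*where $C_\beta$ depends only on $\beta$.*

**Proof.** (i) By (2.4), $\eta\to0$. Once $\eta^{-1/2}\ge K$, we have $\bar v\ge v$ throughout $\mathcal P(v,K)$. Since $W>0$, the right side of (2.3) is negative as soon as $C_0\sqrt\eta<2v-\beta$ as well. Because $\beta<2$, every law with mean 0 and variance 1 belongs to some $\mathcal P(v,K)$ with $v>\beta/2$.

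(ii) If $|Ay|^2\le c$, then $\rho=\rho_j=\sqrt c$, every $w_j$ is zero, and $\hat\theta=My$. Moreover,

$$|Ay|\le|\varepsilon|+|My-\theta| .\tag{2.5}$$

The claim follows from $n^{-1}|\varepsilon|^2\to1<\beta$.

(iii) Let $R=n^{-1}E|My-\theta|^2$. Write $n^{-1}|\varepsilon|^2=S_1+S_2$, where $S_1$ collects the terms with $\varepsilon_i^2\le n$. Then $ES_1\le1$, $\operatorname{Var}S_1\le\tau_n$ and $ES_2\le\tau_n$. By (2.5) and the inequalities of Chebyshev and Markov, the event $B=\{|Ay|^2>c\}$ has probability at most $C_\beta'(R+\tau_n)$.

Off $B$ we have $\hat\theta=My$. On $B$ we have $|\hat\theta-\theta|\le|\varepsilon|+3\sqrt c$ by Lemma 1(a) of the Appendix. Finally,

$$E[S_1+S_2;B]\le P(B)+\{\tau_nP(B)\}^{1/2}+\tau_n .$$

These bounds give (iii). □

By (ii), every rate in probability and every limit law of $M_ny$ carries over to $\hat\theta$. Li and Hwang's asymptotic equivalence of the two losses used a fourth moment and conditions on the traces and eigenvalues of $M_n$. Removing those conditions takes only the positive part and the choice $\beta>1$. The substance of Theorem 1 is (i).

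We next show that the form of the estimate had to be changed. Say that $y-h(Ay)$ has the *usual Stein form* if $h(r)$ is a positive scalar multiple of $r$ for $r\ne0$, and

$$|h(r)|\le\frac C{|r|},\qquad |h(\tilde r)-h(r)|\le\frac{C\,|\tilde r-r|}{|r|\,|\tilde r|}\qquad(r,\tilde r\ne0),\tag{2.6}$$

where $C$ may depend on $n$.

Both estimates of Li and Hwang have $h(r)=r/(r'Qr)$ with $Q$ positive definite. They satisfy (2.6), as one sees by putting $x=Q^{1/2}r$ in the identity

$$\Big|\frac{\tilde x}{|\tilde x|^2}-\frac x{|x|^2}\Big|=\frac{|\tilde x-x|}{|x|\,|\tilde x|}.$$

The estimate (2.2) also has the usual Stein form, by (A.5) below.

**Theorem 2.** *Let the errors be i.i.d. with mean 0 and variance 1.*

*(i) If $E|\varepsilon_1|^3<\infty$ and (2.4) holds, then $\hat\theta^0$ dominates $y$ for all large $n$.*

*(ii) There is a symmetric error law, with a bounded smooth density and finite moments of every order less than 3, for which the following holds. Whenever $n\ge3$ and $\operatorname{tr}M'M<n/8$, every estimate of the usual Stein form has risk greater than $n$ at some $\theta$.*

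**Proof.** Part (i) is proved in the Appendix, after Proposition 1.

For (ii), put $t_k=2^{2^k}$, $k\ge1$. Let $\xi_1,\dots,\xi_n$ be independent, each taking the values $t_k$ and $-t_k$ with probability $k/(2t_k^3)$ apiece, and the value 0 otherwise. Then $E\xi_1^2<1/2$ and $P(\xi_1=0)>1/2$. Take $\varepsilon=\sigma Z+\xi$, where $Z$ is an independent standard normal vector and $\sigma^2=1-E\xi_1^2$. This law has the stated density and moments. Fix $n$, $M$ and $h$. The constants below may depend on them.

Call $j$ good if $|m_j|<1/2$. More than half of the indices are good. For distinct good $i,j$ we have $|a_i\pm a_j|>\sqrt2-1$. Hence each of the remaining columns of $A$ agrees up to sign with at most one good column. We may therefore fix a good $i$ such that

$$a_i\ne\pm a_j\quad\text{for all }j\ne i.\tag{2.7}$$

Note that $A_{ii}>1/2$.

Since $M$ is the identity on the kernel of $A$, that kernel has dimension less than $n/8$. So $A$ has rank at least 3. The usual bound for the inverse moment of a noncentral chi-square variable gives

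$$E\big[|Ay|^{-2}\,\big|\,\xi\big]\le\frac{C}{1+|A(\theta+\xi)|^2}.\tag{2.8}$$

By (2.6), a bound of the same form holds for $E[|h(Ay)|^2\mid\xi]$.

Define $\Gamma(\theta)=E[h_i(A(\theta+\varepsilon))\mid\xi_i=0]$. We claim that $\Gamma\not\equiv0$. Since $h_i(Ay)\ne0$ for almost every $y$, completeness of the normal location family shows that the bounded function $Eh_i(A(\theta+\sigma Z))$ is not identically zero. We obtain $\Gamma$ from it by convolving with the law of $\xi_1$ in $n-1$ coordinates. Each convolution retains at least the fraction $2P(\xi_1=0)-1>0$ of the supremum norm. This proves the claim.

Choose $\theta_0$ with $\Gamma(\theta_0)\neq0$, and let $s$ be the sign of $\Gamma(\theta_0)$. Take $t=t_k$ and $\theta=\theta_0+ste_i$, and let $k\to\infty$. Write $h=h(Ay)$ and $B=\{\max_j|\xi_j|<t\}$. Observe that $|\xi_j|<t$ implies $|\xi_j|\le\sqrt t$. We evaluate $E\langle\varepsilon,h\rangle$ on and off $B$.

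On $B$, both $|A\theta|$ and $|A(\theta+\xi)|$ exceed $t|a_i|/2$ for large $k$. By symmetry, $E[\varepsilon;B]=0$. Use (2.6), and then (2.8) with the Cauchy–Schwarz inequality conditionally on $\xi$. This gives

$$\big|E[\langle\varepsilon,h\rangle;B]\big|=\big|E[\langle\varepsilon,h-h(A\theta)\rangle;B]\big|\le C\,E\Big[\frac{|\varepsilon|^2}{|Ay|\,|A\theta|};B\Big]=O(t^{-2}).$$

Off $B$, write $\langle\varepsilon,h\rangle=\sigma\langle Z,h\rangle+\sum_j\xi_jh_j$. By (2.8), the first term and the terms with $|\xi_j|<t$ contribute $O(\sqrt t\,P(B^c))=O(kt^{-5/2})$. The terms with $|\xi_j|>t$ contribute $O(\sum_{l>k}lt_l^{-2})=O(kt^{-4})$. What remains is

$$\frac k{2t^2}\sum_{j=1}^n\ \sum_{s'=\pm1}s'\,E[h_j\mid\xi_j=s't].$$

The summand with $(j,s')=(i,-s)$ equals $-|\Gamma(\theta_0)|$. For every other summand, $A(se_i+s'e_j)\ne0$ by (2.7) and $a_i\ne0$. Such a summand tends to zero by (2.8) and dominated convergence. Therefore

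$$E\langle\varepsilon,h\rangle=-\frac k{2t^2}\big(|\Gamma(\theta_0)|+o(1)\big)<0$$

for large $k$. The risk $n-2E\langle\varepsilon,h\rangle+E|h|^2$ then exceeds $n$. □

In particular, Li and Hwang's domination statement becomes false for their own estimate if normality is simply deleted.

Two features of Theorem 1 remain to be explained: the dependence of $N$ on the error law, and the term $\tau_n$. For $v>1/2$, the choice $1<\beta<2v$ gives a single $N$ for the whole class $\mathcal P(v,K)$. The next theorem shows that $1/2$ cannot be lowered, and that heavy tails force an extra term in the risk.

**Theorem 3.** *Let the errors be i.i.d. with mean 0 and variance 1.*

*(i) For each $0<v<1/2$ there is a $K$ with the following property. If a sequence of estimates $\delta_n$ is consistent at some $f$ under standard normal errors, then*

$$\liminf_{n\to\infty}\ \sup_{\mathcal P(v,K)}\ \sup_\theta\ n^{-1}E|\delta_n-\theta|^2>1 .$$

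*(ii) Suppose the errors have a density $q$, and $n\ge144$. If $E|\delta-\theta|^2\le n$ for all $\theta$, then for all $\theta$,*

$$n^{-1}E|\delta-\theta|^2\ge\tfrac13\,n^{3/2}\inf\{q(x):3\sqrt n\le x\le4\sqrt n\}.$$

**Proof.** (i) By translation we may take $f=0$. Choose $s\in(v,1/2)$, and then $K$ such that $E[sZ_1^2;\sqrt s\,|Z_1|\le K]>v$. Let $\varepsilon=\sqrt s\,Z+\xi$. Here $Z$ is standard normal, and each $\xi_j$, independently, equals $t$ or $-t$ with probability $p/2$ apiece and is 0 otherwise, with $p=(1-s)/t^2$. For large $t$ this law lies in $\mathcal P(v,K)$.

Fix $n$, and let $B_n$ be the double supremum, which we may assume finite. Let $R_s(\theta)$ denote $E|\delta_n-\theta|^2$ under $N(0,s)$ errors. Conditioning on $\xi=0$ and letting $t\to\infty$ shows that $R_s\le nB_n$ everywhere.

Given $\xi=\pm te_j$, the data are $N(\theta\pm te_j,sI)$. By Minkowski's inequality, the conditional mean of $|\delta_n-\theta|^2$ is then at least $(t-\sqrt{nB_n})^2$ for large $t$. Hence

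$$nB_n\ge(1-p)^nR_s(\theta)+np(1-p)^{n-1}\big(t-\sqrt{nB_n}\big)^2 .$$

Letting $t\to\infty$ gives $B_n\ge n^{-1}R_s(\theta)+1-s$ for every $\theta$.

Now average over $\theta\sim N(0,(1-s)I)$. With $N(0,s)$ errors, $y$ is marginally standard normal, so $n^{-1}|\delta_n|^2\to0$ in probability. Thus $n^{-1}|\delta_n-\theta|^2\to1-s$ in probability. Fatou's lemma yields $\liminf B_n\ge2(1-s)>1$.

(ii) Fix $\theta$ and $i$, and put $T=\sqrt n$. Let $\pi(x)$ be the probability that $|\delta_i-\theta_i|\le T$ when $y_i$ is set equal to $\theta_i+x$ and the other observations keep their laws.

Let $u$ be uniform on $[3T,4T]$ and independent of the errors. The risk bound at the mean $\theta+ue_i$ gives $E\pi(u+\varepsilon_i)\le n/(2T)^2=1/4$. Since $P(|\varepsilon_i|\le2)\ge3/4$, the density of $u+\varepsilon_i$ is at least $3/(4T)$ on the interval $L=[3T+2,4T-2]$. Therefore

$$\int_L\pi\le T/3,\qquad \int_L(1-\pi)\ge 2T/3-4\ge T/3 .$$

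At the mean $\theta$ it follows that

$$E(\delta_i-\theta_i)^2\ge T^2\int_L(1-\pi)q\ge\tfrac13T^3\inf_Lq .$$

Averaging over $i$ completes the proof. □

## 3. Examples

**Example 1. Shrinking toward the origin.**

Take $M=0$. Then $\eta=n^{-1/2}$, $b_j=1$, and $P_j$ sets the $j$th coordinate to zero. At most one $w_j$ is positive. Let $y_*$ be $y$ with a coordinate of largest absolute value replaced by zero. With $\rho=\max(|y|,\sqrt c)$ and $\rho_*=\max(|y_*|,\sqrt c)$, the estimate is

$$\hat\theta=\Big(1-\frac c{|y|^2}\Big)_+y-\frac c{\sqrt n}\Big(\frac1{\rho\rho_*}-\frac2{\rho^2}\Big)_+y_* .$$

It dominates $y$ for all large $n$ under each i.i.d. error law with mean 0 and variance 1. Without its second term, it fails to dominate for every $n\ge3$ under the law of Theorem 2(ii).

**Example 2. Nearest neighbor and kernel estimates.**

If the rows of $M_n$ are probability vectors, then $n^{-1}\operatorname{tr}M_n'M_n$ is at most the largest entry of $M_n$. So (2.4) holds whenever the largest weight tends to zero.

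For instance, let $x_i=i/n$, and average the $k$ nearest observations with $k$ of order $n^{2/3}$. For Lipschitz $f$, the average risk of this smoother is $O(n^{-2/3})$. Thus $n^{-1}|\hat\theta-f_n|^2=O_p(n^{-2/3})$ under every error law of Theorem 1.

Suppose now that the errors have Student's law with $\nu\in(2,10/3)$ degrees of freedom, scaled to variance 1. Then $\tau_n$ and the lower bound of Theorem 3(ii) both have order $n^{1-\nu/2}$, which exceeds $n^{-2/3}$. Hence the average risk of $\hat\theta$ has exact order $n^{1-\nu/2}$, and no estimate dominating $y$ has average risk of smaller order. So a dominating estimate can keep the smoother's rate in probability, but in general cannot keep its rate in risk.

**Example 3. Smoothing splines and least squares fits.**

Here $M_n$ is symmetric with eigenvalues in $[0,1]$, so $\operatorname{tr}M_n'M_n\le\operatorname{tr}M_n$. Theorem 1 applies whenever the degrees of freedom $\operatorname{tr}M_n$ are $o(n)$. Since $\hat\theta-y$ depends only on the residuals, $\hat\theta(y+g)=\hat\theta(y)+g$ whenever $M_ng=g$. For a cubic smoothing spline, adding a straight line to the data therefore adds the same line to $\hat\theta$.

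## 4. Remarks

**Remark 1.** The variance need not be known exactly. If the errors are i.i.d. with mean 0 and variance in $(\beta/2,1]$, parts (i) and (ii) of Theorem 1 hold for each such law by the same proofs, with $E|y-\theta|^2$ in place of $n$. Proposition 1 also allows independent errors with different laws.

**Remark 2.** We have not tried to make $C_0$ small, and the $N$ supplied by the proof is far too large to guide practice. The results concern nonrandom $M_n$, so they do not cover a smoothing parameter chosen from the same data. The boundary value $v=1/2$ is not decided by Theorems 1 and 3.

**Remark 3.** The law in Theorem 2(ii) produces rare gross errors of particular sizes. We do not claim that the usual Stein form fails under every law with an infinite third moment, or that scalar weights violating (2.6) must fail.

## Appendix

Throughout, $\eta\le1$. The operator norm of $A$ is at most $1+\|M\|\le\eta\sqrt n$. Also,

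$$\|M\|\le\eta\sqrt n/3,\qquad |a_j|\le b_j\le\eta\sqrt c,\qquad \sum_jb_j^2\le(\sqrt n+\|M\|)^2\le2n.\tag{A.1}$$

The functions $\rho$ and $\rho_j$ are 1-Lipschitz in $r$, and $\sqrt c\le\rho_j\le\rho$. Hence replacing $r$ by $r+d$ changes each of them by a factor of at most $1+|d|/\sqrt c$ in either direction.

Put $\gamma_j=|r-P_jr|/\rho\in[0,1]$, so that $|a_j|\gamma_j=|\langle a_j,r\rangle|/\rho$. Since $e_j=a_j+m_j$, we have $b_j\le|a_j|+2|m_j|$. Minkowski's inequality gives

$$\Big(\sum_jb_j^2\gamma_j^2\Big)^{1/2}\le|A'r|/\rho+2\|M\|\le1+3\|M\|=\eta\sqrt n.\tag{A.2}$$

Let $J(r)=\{j:\rho_j<\rho/2\}$, the set of indices with $w_j>0$. For $j\in J(r)$ we have $\gamma_j^2\ge(\rho^2-\rho_j^2)/\rho^2>3/4$. Thus

$$\sum_{j\in J(r)}\frac{b_j^2}{n\eta}\le\frac{4\eta}3 .\tag{A.3}$$

**Lemma 1.** *For all $r,d\in R^n$:*

*(a) $|H(r)|\le(1+2\eta)/\rho$.*

*(b) $W(r+d)\le(1+3\eta)(1+|d|/\sqrt c)^2\,W(r)$.*

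*(c) If $0\le u_j\le Cb_j^2$ for all $j$, then $\sum_ju_j/(\rho\rho_j)\le(2\sum_ju_j+Cn\eta)\,W(r)$.*

**Proof.** Part (a) follows from $w_j|P_jr|\le b_j^2/(n\eta\rho)$ and (A.3). The definition of $w_j$ gives

$$\frac1{\rho\rho_j}\le\frac2{\rho^2}+\frac{n\eta}{b_j^2}\,w_j,$$

which proves (c). With $\rho,\rho_j,w_j$ evaluated at $r$, it also gives

$$\frac{W(r+d)}{(1+|d|/\sqrt c)^2}\le\frac1{\rho^2}+\sum_{j\in J(r+d)}\frac{b_j^2}{n\eta\,\rho\rho_j}\le W(r)+\frac{8\eta}{3\rho^2},$$

where we used (A.3) at $r+d$. This proves (b). □

For the next two lemmas, fix $i$ and a real number $z$. Put

$$d=za_i,\qquad \tilde r=r+d,\qquad \omega=(1+\eta|z|)^{-2}.$$

A tilde denotes evaluation at $\tilde r$, and $\Delta$ denotes the value at $\tilde r$ minus the value at $r$. By (A.1), the ratios $\tilde\rho/\rho$ and $\tilde\rho_j/\rho_j$ and their reciprocals are at most $1+\eta|z|$.

Let $U_j=P_jr/\rho_j$, so that $|U_j|\le1$. We include $j=0$, with $P_0=I$ and $\rho_0=\rho$. Then

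$$\tilde\rho_j\,\Delta U_j=P_jd+(\rho_j-\tilde\rho_j)U_j,\qquad |\Delta U_j|\le\frac{2|d|}{\max(\rho_j,\tilde\rho_j)}.\tag{A.4}$$

The inequality follows from the identity and the symmetry between $r$ and $\tilde r$. Since $\Delta G=\rho^{-1}\Delta U_0+\tilde U_0\,\Delta(\rho^{-1})$, we obtain

$$|\Delta G|\le\frac{3|d|}{\rho\tilde\rho}.\tag{A.5}$$

Both (A.4) and (A.5) hold for arbitrary vectors $d$.

**Lemma 2.** *Let $u_i=5b_i^2\gamma_i+3b_i|m_i|$. Then $u_i\le8b_i^2$, $\sum_iu_i\le9n\eta$, and*

$$z\,\Delta G_i\ge z^2\Big\{\frac{\omega|a_i|^2}{\rho^2}-\frac{u_i}{\rho\tilde\rho}\Big\}.$$

**Proof.** The bounds on $u_i$ follow from (A.1), (A.2) and the Cauchy–Schwarz inequality. We have

$$z\,\Delta G_i=\langle\Delta G,d\rangle+z\langle\Delta G,m_i\rangle .$$

By (A.5), the last term is at least $-3z^2b_i|m_i|/(\rho\tilde\rho)$. It remains to prove

$$\langle\Delta G,d\rangle\ge\frac{\omega|d|^2}{\rho^2}-\frac{5\gamma_i|d|^2}{\rho\tilde\rho}.\tag{A.6}$$

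Suppose first that $\tilde\rho\ge\rho/2$. Then (A.6) follows from

$$\langle\Delta G,d\rangle=\frac{|d|^2}{\tilde\rho^2}+\Delta(\rho^{-2})\langle r,d\rangle,\qquad |\Delta(\rho^{-2})|\le\frac{3|d|}{\rho^2\tilde\rho},\qquad|\langle r,d\rangle|=\gamma_i\rho|d| .$$

Suppose next that $\tilde\rho<\rho/2$. Because $P_ia_i=0$, we always have

$$\tilde\rho\ge\tilde\rho_i=\rho_i .\tag{A.7}$$

Hence $i\in J(r)$ and $5\gamma_i>4$. Now (A.6) follows from (A.5) and $\omega/\rho^2\le1/(\rho\tilde\rho)$. □

**Lemma 3.** *There are measurable functions $D_i(r)\ge0$, not depending on $z$, such that $\sum_iD_i(r)\le100\,n\eta\,W(r)$ and*

$$z\,\Delta H_i\ge z^2\{\omega|a_i|^2W(r)-D_i(r)\}.$$

**Proof.** Write $H=G+\sum_{j\ge1}\lambda_jU_j$, where

$$\lambda_j=\rho_jw_j=\frac{b_j^2}{n\eta}\cdot\frac{(1-2\rho_j/\rho)_+}{\rho}.$$

Then

$$\Delta H=\Delta G+\sum_j\lambda_j\,\Delta U_j+\sum_j(\Delta\lambda_j)\,\tilde U_j .\tag{A.8}$$

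Consider the first sum. The vector $\sqrt c\,U_j$ is the projection of $P_jr$ onto the ball of radius $\sqrt c$ about the origin. Projection onto a convex set is a monotone map, so $\langle\Delta U_j,d\rangle=\langle\Delta U_j,P_jd\rangle\ge0$. Since $\rho_j\ge\omega\tilde\rho_j$, (A.4) gives

$$\rho_j\langle\Delta U_j,d\rangle\ge\omega\tilde\rho_j\langle\Delta U_j,d\rangle\ge\omega|d|^2-|d-P_jd|^2-|d|\,|\langle U_j,d\rangle| .$$

Using $e_i=a_i+m_i$ and the inequality in (A.4), we find

$$z\,\lambda_j(\Delta U_j)_i\ge z^2w_j\{\omega|a_i|^2-g_{ij}\},$$

where

$$g_{ij}=|a_i-P_ja_i|^2+|a_i|\,|\langle U_j,a_i\rangle|+2|a_i||m_i| .$$

The projection $I-P_j$ has rank at most one. The bound on the operator norm of $A$ and (A.1) therefore give

$$\sum_ig_{ij}\le n\eta^2+\sqrt2\,n\eta+\tfrac{2\sqrt2}{3}\,n\eta\le4n\eta .$$

Consider the second sum in (A.8). We have $|\Delta(\rho^{-1})|\le|d|/(\rho\tilde\rho)$ and $|\Delta(\rho_j/\rho)|\le2|d|/\tilde\rho$. Hence

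$$|\Delta\lambda_j|\le\frac{b_j^2}{n\eta}\cdot\frac{5|d|}{\rho\tilde\rho}.$$

Also $\Delta\lambda_j=0$ unless $j\in J(r)\cup J(\tilde r)$. By (A.3) and $|a_i|\le b_i^2$,

$$|z|\sum_j|\Delta\lambda_j|\le\frac{14\,\eta\,b_i^2z^2}{\rho\tilde\rho}.$$

Combining these bounds with Lemma 2 and (A.7) proves the asserted inequality with

$$D_i=\frac{u_i+14\eta b_i^2}{\rho\rho_i}+\sum_jw_jg_{ij}.$$

The numerators $u_i+14\eta b_i^2$ are at most $22b_i^2$, and their sum is at most $37n\eta$. Lemma 1(c) gives $\sum_iD_i\le(74+22+4)\,n\eta\,W$. □

**Proof of Proposition 1.** Put $r=Ay$. The functions $H$ and $W$ are bounded, and

$$E|\hat\theta-\theta|^2-E|y-\theta|^2=c^2E|H(r)|^2-2c\sum_iE\,\varepsilon_iH_i(r).\tag{A.9}$$

By Lemma 1(a), the first term on the right is at most $cn\beta(1+8\eta)EW(r)$.

For the second term we resample one error, as in the exchangeable pairs of Stein (1986). Fix $i$, and let $\varepsilon_i^*$ be a copy of $\varepsilon_i$ independent of $\varepsilon$. Take $z=\varepsilon_i^*-\varepsilon_i$. Then $\tilde r=r+za_i$ is independent of $\varepsilon_i$, and $r$ is independent of $\varepsilon_i^*$. Hence $E[z\Delta H_i]=2E\,\varepsilon_iH_i(r)$.

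Let $\chi$ equal $1$, $\frac12$ or $0$ according as $|\varepsilon_i|$ is less than, equal to or greater than $|\varepsilon_i^*|$. Exchanging $\varepsilon_i$ and $\varepsilon_i^*$ leaves $z\Delta H_i$ unchanged and turns $\chi$ into $1-\chi$. So $E\,\varepsilon_iH_i(r)=E[\chi z\Delta H_i]$. Since $\chi z^2\le4\varepsilon_i^{*2}$, we have $E[\chi z^2\mid\varepsilon]\le4$. Lemma 3 now gives

$$E\,\varepsilon_iH_i(r)\ge|a_i|^2E[\chi z^2\omega W(r)]-4ED_i(r).\tag{A.10}$$

Let $r^i=r-\varepsilon_ia_i$, which is independent of $(\varepsilon_i,\varepsilon_i^*)$. By Lemma 1(b),

$$EW(r)\le(1+3\eta)(1+\eta)^2EW(r^i).$$

Put $K=\eta^{-1/2}$ and $B=\{|\varepsilon_i|\le K,\ |\varepsilon_i^*|\le K\}$. On $B$, Lemma 1(b) also gives

$$\omega W(r)\ge\frac{W(r^i)}{(1+2\sqrt\eta)^2(1+3\eta)(1+\sqrt\eta)^2}.$$

With $v_i=E[\varepsilon_i^2;|\varepsilon_i|\le K]\le1$, we have

$$E[\chi z^2;B]=\tfrac12E[z^2;B]=v_iP(|\varepsilon_i|\le K)-\big(E[\varepsilon_i;|\varepsilon_i|>K]\big)^2\ge v_i-2\eta .$$

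The last three displays show that, for an absolute constant $C$,

$$E[\chi z^2\omega W(r)]\ge(v_i-C\sqrt\eta)\,EW(r).\tag{A.11}$$

Finally, $|a_i|^2\ge1-2|m_i|$. By (A.1), it follows that $\sum_i|a_i|^2v_i\ge n\bar v-n\eta$, and also $\sum_i|a_i|^2\le2n$. Summing (A.10) over $i$ yields

$$\sum_iE\,\varepsilon_iH_i(r)\ge n\big(\bar v-2C\sqrt\eta-401\eta\big)EW(r).$$

Substitution in (A.9) proves (2.3). □

**Proof of Theorem 2(i).** Repeat the preceding proof with $G$ and $\rho^{-2}$ in place of $H$ and $W$. We have $|G|^2\le\rho^{-2}$. Lemma 1(b) holds for $\rho^{-2}$, and hence so does (A.11).

In place of Lemma 3, use Lemma 2 together with $1/(\rho\tilde\rho)\le(1+\eta|z|)/\rho^2$. Since

$$E[\chi z^2(1+\eta|z|)\mid\varepsilon]\le4+8\eta E|\varepsilon_1|^3,$$

we obtain

$$\sum_iE\,\varepsilon_iG_i(r)\ge n\big\{\bar v-2C\sqrt\eta-\eta-9\eta(4+8\eta E|\varepsilon_1|^3)\big\}E\rho^{-2}.$$

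The factor in braces does not depend on $\theta$ and tends to 1. Thus, uniformly in $\theta$,

$$E|\hat\theta^0-\theta|^2-n\le-cn\,(2-\beta-o(1))\,E\rho^{-2}.$$

The right side is negative for all large $n$. □

## References

Baranchik, A. J. (1964). Multiple regression and estimation of the mean of a multivariate normal distribution. Technical Report 51, Department of Statistics, Stanford University.

Brandwein, A. C. and Strawderman, W. E. (2012). Stein estimation for spherically symmetric distributions: recent developments. *Statist. Sci.* 27, 11–23.

Brown, L. D. (1966). On the admissibility of invariant estimators of one or more location parameters. *Ann. Math. Statist.* 37, 1087–1136.

Evans, S. N. and Stark, P. B. (1996). Shrinkage estimators, Skorokhod's problem and stochastic integration by parts. *Ann. Statist.* 24, 809–815.

Fathi, M., Goldstein, L., Reinert, G. and Saumard, A. (2022). Relaxing the Gaussian assumption in shrinkage and SURE in high dimension. *Ann. Statist.* 50, 2737–2766.

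George, E. I. (1986). Minimax multiple shrinkage estimation. *Ann. Statist.* 14, 188–205.

James, W. and Stein, C. (1961). Estimation with quadratic loss. *Proc. Fourth Berkeley Symp. Math. Statist. Probab.* 1, 361–379.

Li, K.-C. and Hwang, J. T. (1984). The data-smoothing aspect of Stein estimates. *Ann. Statist.* 12, 887–897.

Shinozaki, N. (1984). Simultaneous estimation of location parameters under quadratic loss. *Ann. Statist.* 12, 322–335.

Stein, C. (1981). Estimation of the mean of a multivariate normal distribution. *Ann. Statist.* 9, 1135–1151.

Stein, C. (1986). *Approximate Computation of Expectations.* Institute of Mathematical Statistics, Hayward, California.
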